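# Universal Auctions for Auction-Based Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Auction-based scheduling composes independently designed policies by letting them bid for each move. Every objective has a threshold budget, and a set of objectives is admitted when the thresholds sum to less than 1. We ask which auction gives the lowest thresholds. We allow arbitrary messages, payments and randomization, under two assumptions: a policy that abstains loses no budget in expectation, and each policy must tolerate the others being replaced, split or merged at runtime. Among auctions that select a policy to move, poorman bidding is within a factor 2 of the best on every Borel objective, and within a factor $1+o(1)$ for small thresholds. If any such auction admits $n$ objectives, then poorman bidding admits all but $\lceil\ln n\rceil+1$ of them, and a logarithmic loss can occur. Among auctions that select the move itself, treating moves as opaque labels, a simple market is within a factor $d$ of the best on graphs of out-degree at most $d$. No auction improves on the factors $2$ and $d$.

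## 1 Introduction

A controller for a robot or an operating system usually serves many objectives that compete for the same actions. Avni, Mallik and Sadhukhan [1] proposed to design one policy per objective and to let an auction decide, at each step, whose action is executed. A policy together with its bidding behavior is a *tender*. Each objective has a *threshold*, the share of the total budget above which some tender fulfills it regardless of its competitor. Two objectives can be composed when their thresholds sum to less than 1.

That framework has two tenders and uses *Richman* bidding, in which the winner pays the loser. Its authors note that other auctions can be substituted. They ask for extensions to more objectives, to quantitative objectives, and to adversarial or probabilistic environments. Any such extension must first choose an auction. Richman thresholds cannot be kept for three tenders (Ex. 1), and several multiplayer rules have been proposed [2, 3]. Moreover, an auction that makes an objective cheap makes its complement expensive. One might therefore expect that a good auction must be tailored to the objectives, which would undo the modularity of the framework.

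We show that tailoring gains little. We compare against all auctions, with any messages, payment rule and randomization, including auctions designed for the given graph and objectives. We make two assumptions. The auction is *voluntary*: abstaining costs nothing in expectation. The system is *open*: a tender must succeed even if the other tenders are replaced, split or merged during the run.

Our main result concerns auctions that, as in [1], select the tender that moves. In *poorman* bidding, the highest bidder moves and pays its bid to the bank. If a Borel objective has threshold $0<p\le 1/2$ in any such auction, then its poorman threshold is at most

$$\frac{p}{1-p\ln\frac{e}{2p}}\ \le\ 2p$$

(Thm. 2). Hence, whenever some such auction admits $n$ objectives, poorman bidding admits all but $\lceil\ln n\rceil+1$ of them (Thm. 3). No auction achieves a factor below 2, and we construct an auction that beats poorman bidding by about $\frac14\ln n$ objectives (Thm. 4). Deterministic tenders of deterministic auctions can be compiled into poorman tenders, also in adversarial and probabilistic environments (Thm. 5).

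We then consider auctions that select the move itself without knowing where it leads. Here a betting market, whose thresholds are probabilities of the uniform random walk, is within a factor $d$ of every competitor on graphs of out-degree at most $d$. This factor is best possible (Thm. 7). On binary graphs, the market composes any number of parity objectives at the two-player thresholds of [1].

Finally, we examine the two assumptions. Without voluntariness, no auction that selects tenders achieves any finite factor (Prop. 2). With a fixed number of tenders and a symmetric auction, poorman bidding still admits about a third of the objectives, provided that competitors can transfer money among themselves (Thm. 6).

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$. All spaces are standard Borel, and auction rules, tenders and contexts are measurable.

*Graphs.* A graph $G=\langle V,v^0,E\rangle$ is finite and directed, has an initial vertex $v^0$, and has at least one successor at every vertex. A *sink* is its own only successor. A graph is *binary* if all out-degrees are at most 2. We write $K_d$ for the complete graph on $[d]$ with self-loops and initial vertex 1.

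*Objectives.* An *objective* $\Phi$ is a Borel set of infinite paths from $v^0$, and $\Phi^c$ is its complement. This covers all $\omega$-regular objectives, as well as quantitative ones such as a lower bound on the mean payoff. The objective $\mathit{Reach}(T)$ consists of the paths that visit $T$. We write $\mu$ for the law of the walk that always picks a uniformly random successor, and $\mu(\cdot\mid\rho)$ for this law conditioned on the prefix $\rho$.

*Budgets.* A *budget vector* $(B_1,\dots,B_n)$ has nonnegative entries that sum to 1. Its positions are called *seats*.

## 3 Scheduling with Arbitrary Auctions

**Definition 1 (Scheduling auctions).** A *scheduling auction* $\mathcal M$ has a set of messages, which contains the abstention $\bot$, and a rule. For every $n$, the rule maps a budget vector $(B_1,\dots,B_n)$ and messages $(m_1,\dots,m_n)$ to a random outcome. The outcome consists of a scheduled seat $w\in[n]$ and a new budget vector $(B'_1,\dots,B'_n)$. The rule may depend on the graph, the path so far, and the budget vectors, messages and outcomes of earlier rounds. The auction is *voluntary* if $m_i=\bot$ always implies $\mathbb E[B'_i]\ge B_i$.

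Voluntary auctions include the multiplayer Richman, poorman and all-pay rules of [2], with budgets normalized, and lottery scheduling [8].

From the viewpoint of one tender, all other tenders form its *context*.

**Definition 2 (Tenders and contexts).** A tender with current budget $B$ plays a round as follows.

1. The context chooses a number $n$ of seats, the tender's seat $i$, and a budget vector with $B_i=B$.
2. Simultaneously, the tender chooses $m_i$ and the context chooses the other messages.
3. The auction draws an outcome. The tender chooses the next vertex if $w=i$, and the context chooses it otherwise. The tender's budget becomes $B'_i$.

Both sides observe the entire history. A *tender* draws each choice from a distribution determined by the history. A *context* may also use private randomness.

Step 1 expresses openness. The rest of the budget may be held by different tenders in each round, and the auction recognizes a tender only by its budget and its message.

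**Definition 3 (Thresholds).** A tender is *robust* for $\Phi$ from budget $B$ if the path lies in $\Phi$ with probability 1 in every context. The *threshold* $\mathit{Th}^{\mathcal M}(\Phi)$ is the least $\beta\in[0,1]$ such that a robust tender exists from every $B\in(\beta,1]$. The auction *admits* $\Phi_1,\dots,\Phi_n$ if $\sum_i\mathit{Th}^{\mathcal M}(\Phi_i)<1$.

**Proposition 1 (Sound composition).** *If $\mathcal M$ admits $\Phi_1,\dots,\Phi_n$, then there are budgets and independently designed tenders whose composition satisfies all the objectives with probability 1. In particular, $\mathit{Th}^{\mathcal M}(\Phi)+\mathit{Th}^{\mathcal M}(\Phi^c)\ge1$.*

*Proof.* Choose budgets $B_i>\mathit{Th}^{\mathcal M}(\Phi_i)$ with sum 1, and a robust tender for each. For each tender, the others form a context. The last claim holds because no path satisfies both $\Phi$ and $\Phi^c$. ∎

*Example 1.* In $K_3$, let $\Phi_i$ require that one of the first two moves leads to $i$. Each $\Phi_i$ has two-player Richman threshold $1/4$: bid $1/4$, and after a loss bid $1/2$. The three thresholds sum to $3/4$, yet no path satisfies all three objectives. So no auction offers Richman thresholds to three tenders. △

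### 3.1 Classes of auctions

**Scheduling auctions.** The *poorman auction* $\mathcal P$ is a voluntary scheduling auction. A message is a bid $b_i\in[0,B_i]$ with $b_i<1$, and any other message counts as the bid 0. A highest bidder is scheduled and pays its bid $b$ to the bank. All budgets are then divided by $1-b$.

*Example 2.* In $K_2$, let $\Phi=\mathit{Reach}(\{2\})$. In $\mathcal P$, a tender with budget $0<B\le1/2$ can bid all of it, and each loss decreases $1/B$ by at least 1. Once $B>1/2$, the bid $1/2$ wins. Thus $\mathit{Th}^{\mathcal P}(\Phi)=0$, and Prop. 1 gives $\mathit{Th}^{\mathcal P}(\Phi^c)=1$. Now consider the voluntary auction that schedules a richest seat and never changes the budgets. There, $\Phi^c$ has threshold at most $1/2$. △

**Direct auctions.** An auction can also choose the move itself, for instance by adding up the bids for each successor. In a *direct auction*, the context additionally numbers the successors of the current vertex in Step 1. The tender sees this numbering and the auction does not. The outcome contains a number in place of a seat, and the path moves to the successor with that number. Voluntariness, Def. 3 and Prop. 1 carry over unchanged.

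We seek one auction that competes with its whole class on every objective.

**Definition 4 (Universal auctions).** A scheduling auction $\mathcal N$ is *$c$-universal* if $\mathit{Th}^{\mathcal N}(\Phi)\le c\cdot\mathit{Th}^{\mathcal M}(\Phi)$ for every graph, every objective $\Phi$, and every voluntary scheduling auction $\mathcal M$. For direct auctions, the definition is the same with $\mathcal M$ ranging over voluntary direct auctions.

## 4 An Aside on Poorman Bidding Games

We use a turn-based form $\Gamma(\Phi,q)$ of the two-player poorman game [4]. The players are Bidder, whose share of the budget is $q$, and Responder. In each round, Bidder announces a bid $b\in[0,q]$ with $b<1$. Responder has two options.

- Responder *concedes*. Then Bidder moves, and $q$ becomes $(q-b)/(1-b)$.
- Responder *matches*, which requires $b\le1-q$. Then Responder moves, and $q$ becomes $q/(1-b)$.

Bidder wins if the path lies in $\Phi$. Let $\theta(\Phi)$ be the infimum of the shares from which Bidder has a winning strategy, or 1 if there is none.

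Martin's theorem [7] states that every turn-based game of perfect information with a Borel winning condition is determined, for arbitrary sets of moves. The following is a routine consequence.

**Lemma 1 (Poorman thresholds).** *If $q<\theta(\Phi)$, then Bidder wins $\Gamma(\Phi^c,1-q)$. Moreover, $\mathit{Th}^{\mathcal P}(\Phi)=\theta(\Phi)=1-\theta(\Phi^c)$, and above this threshold a deterministic tender satisfies $\Phi$ on every play.*

*Proof.* Pick $q'\in(q,\theta(\Phi))$. By determinacy, Responder has a winning strategy in $\Gamma(\Phi,q')$. We play as Bidder in the real game $\Gamma(\Phi^c,1-q)$ and maintain a virtual play of this strategy with the same path. Let $q$ denote the current share of the real Responder, and $q'$ that of the virtual Bidder. We maintain $q<q'$. There are three cases.

- The strategy concedes to the bid 0. We bid 0. The virtual Bidder bids 0 and copies the real move. No share changes.
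- The strategy matches 0 and concedes to some bid. Then it matches some $b_1$ and concedes to some $b_2$ with $b_1<b_2<b_1+q'-q$. We bid $b_1$, which is at most $1-q'<1-q$. If the real Responder concedes, we copy the virtual Responder's move after the bid $b_1$, and both shares are divided by $1-b_1$. If the real Responder matches, the virtual Bidder bids $b_2$ and copies the real move. The invariant holds because $\frac{q-b_1}{1-b_1}<\frac{q'-b_2}{1-b_2}$.
- The strategy matches every bid. Then $q'\le1/2$ and we bid $q'$, which the real Responder cannot match. We copy the virtual Responder's move, and both shares are divided by $1-q'$.

The path lies in $\Phi^c$. This proves the first claim and gives $\theta(\Phi)+\theta(\Phi^c)\le1$.

Next, suppose that Bidder wins $\Gamma(\Phi,q)$. A tender of $\mathcal P$ with budget $B\ge q$ copies Bidder's bids and moves. If it is scheduled with bid $b$, its budget becomes $\frac{B-b}{1-b}\ge\frac{q-b}{1-b}$. Otherwise, the winning bid $b'$ satisfies $b\le b'\le1-q$, so matching is legal in $\Gamma$, and the budget becomes $\frac B{1-b'}\ge\frac q{1-b}$. The budget therefore never falls below Bidder's share, and $\mathit{Th}^{\mathcal P}(\Phi)\le\theta(\Phi)$. The same holds for $\Phi^c$, and Prop. 1 forces equality throughout. ∎

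For reachability, the thresholds have the following known structure.

**Theorem 1 ([4, 5]).** *Let $\theta_v$ be the poorman threshold of $\mathit{Reach}(T)$ from $v$. Then $\theta_v=0$ for $v\in T$, and $\theta_v=1$ if $T$ is unreachable from $v$. At every other vertex, $\theta_v=\theta^+/(1+\theta^+-\theta^-)$, where $\theta^+$ and $\theta^-$ are the largest and smallest thresholds of the successors of $v$.*

The thresholds $1-\theta_v$ of the complement satisfy the same recurrence. If $T$ is reachable from every vertex, then all $\theta_v$ are 0, because a positive maximum would propagate to all successors and hence to $T$.

## 5 Universal Scheduling Auctions

Define $g(u)=u-1-\ln(u/2)$ for $u\ge2$, and let

$$\varphi(p)=\frac1{g(1/p)}=\frac{p}{1-p\ln\frac e{2p}}\qquad\text{for }0<p\le\tfrac12 .$$

Put $\varphi(0)=0$, and $\varphi(p)=1$ for $p>1/2$. The function $g$ is increasing and convex, with $g(2)=1$, $g'(u)=1-1/u$, and $(g(u)/u)'=\ln(u/2)/u^2\ge0$. Hence $\varphi(p)/p$ increases from 1 to 2 on $(0,1/2]$. Let $\psi\colon[0,1]\to[0,1/2]$ be the inverse of $\varphi$ on $[0,1/2]$. It is continuous and increasing, and $\psi(q)/q$ is nonincreasing and at least $1/2$.

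**Theorem 2 (Universality of poorman bidding).** *Let $\mathcal M$ be a voluntary scheduling auction and $\Phi$ an objective. Then*

$$\mathit{Th}^{\mathcal P}(\Phi)\ \le\ \varphi\big(\mathit{Th}^{\mathcal M}(\Phi)\big)\ \le\ 2\,\mathit{Th}^{\mathcal M}(\Phi).$$

*More generally, if $\theta(\Phi)>0$, then no tender of $\mathcal M$ with initial budget $B$ guarantees $\Phi$, in all contexts, with a probability above $B/\psi(\theta(\Phi))$. This bound is at most $2B/\theta(\Phi)$.*

The proof surrounds the tender with clones of itself. The auction cannot favor the original over its clones, and it cannot pay them at the expense of a seat that abstains.

**Lemma 2 (Cloning).** *Let $\mathcal M$ be a voluntary scheduling auction. Suppose that the tender currently has budget $B$, and let $k\ge1$ be an integer with $kB\le1$. The context can play the next round so that the tender is scheduled with probability at most $1/k$ and its expected new budget is at most $B$.*

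*Proof.* Use $k$ seats with budget $B$ and one seat with budget $1-kB$, which abstains. Place the tender in a uniformly random seat $i\in[k]$. For each other seat $j\in[k]$, independently draw a message from the distribution that the tender would use if it were now placed in seat $j$.

The law of the message vector does not depend on $i$, so the outcome is independent of $i$. Hence $\Pr[w=i]\le1/k$. Voluntariness gives

$$\mathbb E[B'_i]=\tfrac1k\big(1-\mathbb E[B'_{k+1}]\big)\le B.\qquad∎$$

**Lemma 3 (One poorman round).** *Let $q\in(0,1]$ and $b\in[0,1-q]$. Put $q^+=\frac q{1-b}$ and $q^-=\max\{0,\frac{q-b}{1-b}\}$, and let $p=\psi(q)$ and $p^\pm=\psi(q^\pm)$. Then*

$$\frac1{p^+}+\frac1{1-p}\Big(1-\frac{p^-}{p^+}\Big)\le\frac1p .$$

*Proof.* Since $\psi(x)/x$ is nonincreasing, $p^-/p^+\ge q^-/q^+\ge1-b/q$. By convexity of $g$,

$$1-\frac{p^-}{p^+}\ \le\ \frac bq\ =\ \frac1q-\frac1{q^+}\ =\ g\Big(\frac1p\Big)-g\Big(\frac1{p^+}\Big)\ \le\ (1-p)\Big(\frac1p-\frac1{p^+}\Big).\qquad∎$$

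*Proof of Thm. 2.* There is nothing to prove if $\theta(\Phi)=0$. Otherwise, fix a tender, a share $q_0\in(0,\theta(\Phi))$, and $\varepsilon>0$. By Lem. 1, Bidder has a winning strategy in $\Gamma(\Phi^c,1-q_0)$. The context maintains a virtual play of this strategy. At time $t$, let $q_t$ be Responder's virtual share and let $B_t$ be the tender's real budget. The tender *escapes* at the first time with $B_t\ge\psi(q_t)$. From then on, the context plays arbitrarily.

Consider a round before the escape, so that $q_t>0$. Let $b$ be Bidder's next bid, and use the notation of Lem. 3 with $q=q_t$. The context applies Lem. 2 with $k=\lfloor1/B_t\rfloor$ if $B_t>0$, and with $k=\lceil2^{t+1}/\varepsilon\rceil$ if $B_t=0$.

- If the tender is not scheduled, then Responder concedes, the context makes Bidder's move, and $q_{t+1}=q^+$.
- If the tender is scheduled, we set $q_{t+1}=q^-$. When $b<q_t$, Responder matches and copies the tender's move. When $b\ge q_t$, we have $q_{t+1}=0$, so the tender escapes.

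If the tender never escapes, the path is that of a play won by Bidder, and it violates $\Phi$. It remains to bound the probability of an escape.

Let $Z_t=B_t/\psi(q_t)$ before the escape, and $Z_t=1$ from the escape on. In a round before the escape, let $W\in\{0,1\}$ indicate that the tender is scheduled. We claim that

$$Z_{t+1}\le\frac{B_{t+1}}{p^+}+W\Big(1-\frac{p^-}{p^+}\Big).\tag{1}$$

This is clear if $W=0$. If $W=1$ and $B_{t+1}\ge p^-$, the right-hand side is at least 1. If $W=1$ and $B_{t+1}<p^-$, then

$$Z_{t+1}-\frac{B_{t+1}}{p^+}=\frac{B_{t+1}}{p^-}\Big(1-\frac{p^-}{p^+}\Big)\le1-\frac{p^-}{p^+}.$$

Suppose that $B_t>0$. Since $B_t<p$, we have $1/k\le B_t/(1-B_t)\le B_t/(1-p)$. By (1), Lem. 2 and Lem. 3, the expectation conditioned on the history satisfies

$$\mathbb E[Z_{t+1}]\ \le\ \frac{B_t}{p^+}+\frac{B_t}{1-p}\Big(1-\frac{p^-}{p^+}\Big)\ \le\ \frac{B_t}p\ =\ Z_t .$$

If $B_t=0$, then (1) and Lem. 2 bound the same expectation by $1/k\le\varepsilon2^{-t-1}$. Summing over the rounds gives $\mathbb E[Z_t]\le Z_0+\varepsilon$ for all $t$. So the tender escapes with probability at most $B/\psi(q_0)+\varepsilon$. Letting $\varepsilon\to0$ and $q_0\to\theta(\Phi)$ proves the second claim.

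In particular, a robust tender needs $B\ge\psi(\theta(\Phi))$. Thus $\mathit{Th}^{\mathcal M}(\Phi)\ge\psi(\theta(\Phi))$, and the first claim follows from Lem. 1. ∎

The loss is therefore concentrated on a few expensive objectives.

**Theorem 3 (All but logarithmically many objectives).** *If some voluntary scheduling auction admits $n$ objectives, then poorman bidding admits all but at most $\lceil\ln n\rceil+1$ of them.*

*Proof.* Let $p_1\ge\dots\ge p_n$ be the thresholds in the given auction, and let $\theta_1,\dots,\theta_n$ be the poorman thresholds. Put $t=\lceil\ln n\rceil+1$. We may assume $t<n$. Drop the first $t$ objectives, and let $p=p_{t+1}<1/(t+1)$.

If $p<1/(2n)$, then $\sum_{i>t}\theta_i\le2np<1$. Otherwise, $\ln\frac e{2p}\le t$. Since $\varphi(x)/x$ is increasing on $(0,1/2]$, Thm. 2 gives $\theta_i\le p_i/(1-tp)$ for all $i>t$. As $\sum_{i>t}p_i<1-tp$, these thresholds sum to less than 1. ∎

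### 5.1 Tightness

The logarithm comes from rounding $1/B$ down to a whole number of clones. An auction can exploit this rounding at every scale.

**Theorem 4 (Tightness).**

*(a) No scheduling auction is $c$-universal for any $c<2$.*

*(b) There is a deterministic voluntary scheduling auction $\mathcal L$ with the following property. For every $n$, some safety objective $\Phi_n$ on a binary graph satisfies*

$$\mathit{Th}^{\mathcal L}(\Phi_n)<\frac1n\qquad\text{and}\qquad\mathit{Th}^{\mathcal P}(\Phi_n)\ge\frac1{n+1-\frac14\ln n}.$$

*Thus $\mathcal L$ admits $n$ copies of $\Phi_n$, whereas poorman bidding must drop more than $\frac14\ln n-1$ of them.*

*Proof.* (a) Take $\Phi$ from Ex. 2. A $c$-universal auction gives $\Phi$ threshold 0, and so it gives $\Phi^c$ threshold 1. Comparison with the auction that schedules a richest seat yields $1\le c/2$.

(b) *The auction.* Let $p_j=\frac2{2j+1}$ for $j\ge0$, and let $c_j=p_{j-1}-p_j=\frac4{4j^2-1}$ for $j\ge1$. A seat whose budget exceeds $p_j$ may *claim level* $j\ge1$. Any other message counts as $\bot$. A claimant of least level is scheduled and pays $c_i$ to each other claimant, where $i$ is that claimant's level. If there are no claims, seat 1 is scheduled for free.

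Suppose that the scheduled claimant has level $j$. We show that it keeps more than $p_{4j^2-1}$; in particular, it can afford the payments. Give each claimant of level $i$ the weight $p_i/p_j\le1$. The weights sum to less than $1/p_j=j+\frac12$, so by convexity their squares sum to at most $j+\frac14$. The ratio $c_i/p_i^2=\frac{2i+1}{2i-1}$ decreases in $i$, so $c_i\le c_j(p_i/p_j)^2$. Hence the values $c_i$ of all claimants, including the scheduled one, sum to at most $(j+\frac14)c_j$. The scheduled claimant keeps more than

$$p_j+c_j-\Big(j+\frac14\Big)c_j=\frac{4j+2}{4j^2-1}-\frac{4j+1}{4j^2-1}=\frac1{4j^2-1}>p_{4j^2-1}.$$

*The objective.* The vertices are $0,1,\dots,4n^2-1$ and $s$, where $0$ and $s$ are sinks and $n$ is initial. Each $j\ge1$ has an edge to $j-1$. Its second edge leads to $m(j)=4j^2-1$ if $j\le n$, and to $m(j)=s$ otherwise. The objective $\Phi_n$ is to avoid 0.

At vertex $j\ge1$, the tender claims level $j$ and moves to $m(j)$ if scheduled. This maintains a budget above $p_j$ at each vertex $j$. At vertex 1, the budget exceeds $2/3$, so the tender is the only claimant of level 1 and is scheduled. Hence $\mathit{Th}^{\mathcal L}(\Phi_n)\le p_n<1/n$.

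*The poorman threshold.* Let $\theta_j$ be the poorman threshold of $\Phi_n$ from $j$, so that $\theta_0=1$, and let $u_j=1/\theta_j$. If $\theta_{m(j)}\le\theta_{j-1}$, the recurrence of Thm. 1 reads

$$u_j=u_{j-1}+1-u_{j-1}\theta_{m(j)}.$$

Otherwise it gives $\theta_j\ge\theta_{j-1}$, that is, $u_j\le u_{j-1}$. By induction, $u_j\le j+1$ for all $j$. In particular, $\theta_{m(j)}\ge1/(4j^2)$ for $j\le n$, and in both cases

$$u_j\le1+u_{j-1}\Big(1-\frac1{4j^2}\Big).$$

The deficits $D_j=j+1-u_j$ thus satisfy $D_0=0$ and $D_j\ge\frac1{4j}+(1-\frac1{4j^2})D_{j-1}$ for $j\le n$. Since $\prod_{i>j}(1-\frac1{4i^2})\ge1-\frac1{4j}$,

$$D_n\ge\sum_{j=1}^n\frac1{4j}\Big(1-\frac1{4j}\Big)\ge\frac{\ln n+\frac12}4-\frac{\pi^2}{96}\ge\frac{\ln n}4.\qquad∎$$

### 5.2 Adversarial and probabilistic environments

We now allow two further kinds of vertices, at which no auction is held and budgets do not change. At an *adversarial* vertex, the context chooses the successor. At a *random* vertex, the successor is drawn from a fixed distribution. For deterministic auctions and tenders, universality holds as a simulation.

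**Theorem 5 (Compilation into poorman tenders).** *Let $\mathcal M$ be a deterministic voluntary scheduling auction, let $\tau$ be a deterministic tender of $\mathcal M$ with initial budget $B$, and let $\varphi(B)<q\le1$. There is a deterministic poorman tender $\tau'$ with initial budget $q$ such that, for every context of $\tau'$, some context of $\tau$ yields the same distribution on paths.*

*Proof.* The tender $\tau'$ maintains a virtual history of $\tau$ with the same path. Let $B$ be the current virtual budget and let $q$ be a lower bound on the real budget. The invariant is $B<\psi(q)$. Moves at adversarial and random vertices are copied.

At an auction, $\tau'$ evaluates the round from Lem. 2 with $k=\lfloor1/B\rfloor\ge2$, or with $k=2$ if $B=0$. The outcome is deterministic and satisfies $\sum_{j\le k}B'_j\le kB$. Each seat $j\in[k]$ gives a possible continuation of the virtual history.

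If some unscheduled seat $j\in[k]$ has $B'_j\le B$, then $\tau'$ bids 0, keeps $q$, and continues with seat $j$. The real move is attributed to the virtual context.

Otherwise, $B>0$ and the scheduled seat $w$ lies in $[k]$. Let $x=B'_w$, and let $y>B$ be the least new budget among the other seats in $[k]$. Then $x+(k-1)y\le kB$, so $x<B$. For $b\in J=[0,\min\{q,1-q\}]$, Lem. 3 rearranges to $p\le p^+-\frac p{1-p}(p^+-p^-)$. Since $1/k\le p/(1-p)$,

$$\frac{p^-+(k-1)p^+}k\ \ge\ p\ >\ B\ \ge\ \frac{x+(k-1)y}k .$$

Thus the relatively open sets $J^-=\{b\in J:x<p^-\}$ and $J^+=\{b\in J:y<p^+\}$ cover $J$, and $0\in J^-$.

If $J^+$ is nonempty, the two sets intersect because $J$ is connected, and $\tau'$ bids some $b$ in the intersection. If scheduled, it continues with seat $w$ and bound $q^-$, and makes the move of $\tau$. Otherwise, it continues with a seat of budget $y$ and bound $q^+$.

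If $J^+$ is empty, then $J^-=J$, which forces $q>1/2$. By continuity, a bid $b$ slightly above $1-q$ still satisfies $x<\psi(\frac{q-b}{1-b})$. This bid certainly wins, and $\tau'$ continues with seat $w$.

The invariant holds in every case. Given a context of $\tau'$, the required context of $\tau$ privately simulates each poorman round. It then plays the round from Lem. 2 with $\tau$ in the selected seat, and copies the simulated move if $\tau$ is not scheduled. ∎

Every guarantee that $\tau$ gives in all contexts therefore passes to $\tau'$, including bounds on satisfaction probabilities and on expected payoffs.

### 5.3 The role of the assumptions

We first weaken openness. In a *closed system*, there are always $n\ge2$ seats and the tender never changes its seat. In Step 1, the context only moves money among the other seats. An auction is *symmetric* if, in every round, permuting the budgets and messages permutes the distribution of the outcome accordingly.

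**Theorem 6 (Closed systems).** *Consider a closed system with a symmetric voluntary scheduling auction. If a tender is robust for $\Phi$ from budget $B$, then $\theta(\Phi)\le2B+\frac1{n-1}$. Consequently, if $n$ objectives have robust tenders whose budgets sum to 1, then poorman bidding admits at least $\lfloor(n-1)/3\rfloor$ of them.*

*Proof.* Let $\tilde B=2B+\frac1{n-1}$ and $k=\min\{\lfloor1/B\rfloor,n-1\}$, where $k=n-1$ if $B=0$. The context gives budget $B$ to $k-1$ other seats, which independently draw messages from the tender's distribution. All remaining seats abstain. By symmetry and voluntariness, the tender is scheduled with probability at most $1/k\le\tilde B$, and $\tilde B$ does not grow in expectation.

Now repeat the proof of Thm. 2 with $\tilde B_t$ in place of $B_t$ and the identity in place of $\psi$. Lem. 3 is replaced by the inequality $1/q^++1-q^-/q^+\le1/q$, which follows from the definitions of $q^\pm$. We obtain $\theta(\Phi)\le\tilde B$. The $n$ poorman thresholds then sum to at most $\frac{3n-2}{n-1}$, so the smallest $\lfloor(n-1)/3\rfloor$ of them sum to less than 1. ∎

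Voluntariness cannot be dropped. An auction that confiscates money can pay tenders an income, as in bidding games with charging [9].

**Proposition 2 (Voluntariness is necessary).** *If Def. 4 ranges over all scheduling auctions, voluntary or not, then no scheduling auction is $c$-universal for any $c$.*

*Proof.* Fix $n\ge2$. Let $\delta=\frac1{n+1}$, $\eta=\frac\delta{4n}$, $a=\frac{2n-1}{2n-2}$, and $r_j=\delta+\eta a^j$. A seat with budget above $r_j$ may claim level $j\ge0$, so there are $m\le n$ claimants. A claimant of highest level is scheduled and gets a new budget above $r_0$. Every other claimant of level $j$ gets a new budget above $r_{j+1}$, and the remaining seats get 0. If there are no claims, seat 1 is scheduled for free.

To see that this is affordable, let $S$ be the sum of $a^j$ over the claimants, so that $m\delta+\eta S<1$. The corresponding sum for the new levels is at most

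$$1+a\Big(1-\frac1n\Big)S=1+\Big(1-\frac1{2n}\Big)S\le\max\{S,2n\},$$

and also $m\delta+2n\eta<1$.

Choose $\ell$ with $r_\ell\ge1$. Take the graph on $\{0,\dots,\ell\}$ with initial vertex 0, sink $\ell$, and edges from each $j<\ell$ to $0$ and to $j+1$. A tender that claims level $j$ at vertex $j$, and moves to 0 when scheduled, keeps a budget above $r_j$ at each $j$. So avoiding $\ell$ has threshold at most $r_0<\frac2{n+1}$. Reaching $\ell$ has poorman threshold 0. As in Thm. 4(a), a $c$-universal auction needs $c\ge(n+1)/2$, and $n$ was arbitrary. ∎

## 6 Universal Direct Auctions

The *market* $\mathcal R$ is the following voluntary direct auction. At a vertex with $k$ successors, seat $i$ submits a *bet* $f_i\colon[k]\to\mathbb R_{\ge0}$ whose average is at most $B_i$. Any other message counts as the constant bet $B_i$. The market selects a number $a$ that minimizes $\sum_if_i(a)$, and this minimum is at most 1. The new budget of seat $i$ is $f_i(a)$ plus an equal share of the remainder.

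With two successors, a bet can be a bid for one of them. The successor with the larger total bid is taken, its supporters pay their bids, and its opponents receive theirs.

**Theorem 7 (Universality of the market).** *Consider graphs of out-degree at most $d$, where $d\ge2$, without adversarial or random vertices.*

*(a) For every objective, $\mathit{Th}^{\mathcal R}(\Phi)=\mu(\Phi^c)$.*

*(b) In every voluntary direct auction, every tender with initial budget $B$ violates $\Phi$ with probability at least $\mu(\Phi^c)-dB$ in some context. Hence $\mathcal R$ is $d$-universal on these graphs.*

*(c) No direct auction is $c$-universal on these graphs for any $c<d$.*

*Proof.* (a) We use Ville's martingale construction [10]. Let $B>\mu(\Phi^c)$. By outer regularity, there are an open set $U\supseteq\Phi^c$ and an $\varepsilon>0$ with $\mu(U)+\varepsilon\le B$. After the prefix $\rho$, the tender bets $\mu(U\mid\rho u)+\varepsilon$ on each successor $u$. By induction, its budget is at least $\mu(U\mid\rho)+\varepsilon$, so the bet is legal. Budgets never exceed 1, so $\mu(U\mid\rho)<1$ for every prefix $\rho$ of the path. Since $U$ is open, the path avoids $U$ and lies in $\Phi$. Thus $\mathit{Th}^{\mathcal R}(\Phi)\le\mu(\Phi^c)$. The same bound holds for $\Phi^c$, and Prop. 1 forces equality.

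(b) Suppose that the current budget $B_t$ is at most $1/d$ and that the successors are $u_1,\dots,u_k$. The context uses $k$ seats with budget $B_t$ and one abstaining seat. It places the tender in a uniformly random seat $i\in[k]$, and gives the number $a$ to the successor $u_{a+i}$, with indices modulo $k$. Each other seat $j\in[k]$ independently draws the message that the tender would send if $j$ had been chosen in place of $i$.

As in Lem. 2, the outcome is independent of $i$. Conditioned on the history, the next vertex is therefore uniform, and the expected new budget is at most $B_t$. The context plays in this way until the budget exceeds $1/d$. By the maximal inequality for nonnegative supermartingales, this happens with probability at most $dB$.

Consider the path that agrees with the real one up to that time and continues with independent uniform moves. It has law $\mu$, and it differs from the real path with probability at most $dB$. This proves the bound. In particular, a robust tender needs $B\ge\mu(\Phi^c)/d$.

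(c) We use a proportional veto rule [12]. At a vertex with $k$ successors, seat $i$ may veto fewer than $kB_i$ numbers, or none. The auction selects a number that nobody vetoed and leaves the budgets unchanged. In $K_d$, avoiding the vertex $d$ then has threshold at most $1/d$. By (a), reaching $d$ has threshold 0 in $\mathcal R$. A $c$-universal auction thus gives the reachability objective threshold 0 and its complement threshold 1, so $c\ge d$. ∎

For a parity objective, $\mu(\Phi^c)$ is the probability that the random walk enters a bottom strongly connected component whose highest color is odd. This probability is the solution of a linear system. On binary graphs, the same system characterizes the Richman threshold [1, 6]. We obtain the following extension of the strong synthesis criterion of [1].

**Corollary 1 (Any number of parity objectives).** *On every graph, one can decide in polynomial time whether the market admits a given list of parity objectives. On binary graphs, it admits them exactly when their two-player Richman thresholds sum to less than 1.*

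Ex. 1 shows that, already with out-degree 3, no auction has the second property.

## 7 Related Work

Two-player Richman and poorman games originate with Lazarus et al. [4] and were extended to infinite duration in [5, 6]. Brice et al. [2] study multiplayer games with continuous bids and bounded-horizon objectives. They show that winning need not be determined by a scalar threshold when the opponents keep separate budgets; our contexts may pool their budgets. Avni and Murra [3] study multiplayer discrete bidding and apply it to auction-based scheduling. Bidding games with controlled or random vertices appear in [14, 15], and random schedulers with conventions among the policies appear in [13]. These works analyze particular mechanisms or families of mechanisms. To our knowledge, none bounds the gain from an arbitrary auction on each objective.

The results closest in spirit come from fair division. Babaioff, Ezra and Feige [16] use poorman bidding against all other agents at once, as in the last part of Lem. 1. For additive valuations, Babaioff and Feige [17] show that one allocation can give every agent half of its value under any feasible share notion. Robust guarantees for repeated auctions with artificial money are studied in [20]. Our comparison concerns arbitrary Borel objectives of an ongoing schedule. The form of Thm. 3 recalls the theorem of Bulow and Klemperer [18], which compares a simple auction with an optimal one by changing the number of bidders.

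Several ingredients are classical. Cloning is a symmetrization argument, related to false-name bidding [19]. The market combines Ville's martingales [10] with the method of conditional expectations [11], and we claim no novelty for the argument behind Thm. 7(a). Our contribution is the universality theorems and their tightness.

## 8 Conclusion and Future Work

Among voluntary auctions in open systems, the auction need not be tailored to the objectives. When the auction selects a tender, poorman bidding achieves the best possible factor 2 and loses only logarithmically many of $n$ objectives. When the auction selects a move, the market achieves the best possible factor $d$.

Several questions remain. The worst-case loss of poorman bidding lies between about $\frac14\ln n$ and $\ln n$ objectives. We do not know the exact constant, or whether some other auction loses only a bounded number. All our results concern robust tenders, and it is open whether universal auctions exist for the assume-admissible and assume-guarantee problems of [1]. Finally, Prop. 2 suggests asking whether a small family of auctions with income can compete with all auctions that are not voluntary.

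## References

1. G. Avni, K. Mallik, S. Sadhukhan. Auction-based scheduling. TACAS 2024. arXiv:2310.11798.
2. L. Brice, E. Goharshady, T. Henzinger, P. Kebis, K. Mallik, S. P. Nayak. Multiplayer bidding games. arXiv:2612.02136, 2026.
3. G. Avni, F. Murra. Multi-player discrete-bidding games; determinacy, equilibria, and complexity. arXiv:2607.27456, 2026.
4. A. J. Lazarus, D. E. Loeb, J. G. Propp, W. R. Stromquist, D. H. Ullman. Combinatorial games under auction play. Games and Economic Behavior 27(2), 1999.
5. G. Avni, T. A. Henzinger, R. Ibsen-Jensen. Infinite-duration poorman-bidding games. WINE 2018.
6. G. Avni, T. A. Henzinger, V. Chonev. Infinite-duration bidding games. Journal of the ACM 66(4), 2019.
7. D. A. Martin. Borel determinacy. Annals of Mathematics 102(2), 1975.
8. C. A. Waldspurger, W. E. Weihl. Lottery scheduling: flexible proportional-share resource management. OSDI 1994.
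9. G. Avni, E. K. Goharshady, T. A. Henzinger, K. Mallik. Bidding games with charging. CONCUR 2024.
10. J. Ville. Étude critique de la notion de collectif. Gauthier-Villars, 1939.
11. P. Erdős, J. L. Selfridge. On a combinatorial game. Journal of Combinatorial Theory A 14(3), 1973.
12. H. Moulin. The proportional veto principle. Review of Economic Studies 48(3), 1981.
13. G. Avni, T. A. Henzinger, K. Mallik, S. Sadhukhan, K. S. Thejaswini. Decoupled planning for multiple omega-regular objectives. arXiv:2605.13185, 2026.
14. A. Asadi, T. A. Henzinger, E. K. Goharshady, P. Kebis, K. Mallik. Generalized bidding games: where bidding and stochastic games meet. arXiv:2606.29420, 2026.
15. G. Avni, M. Kurečka, K. Mallik, P. Novotný, S. Sadhukhan. Bidding games on Markov decision processes with quantitative reachability objectives. AAMAS 2025.
16. M. Babaioff, T. Ezra, U. Feige. Fair-share allocations for agents with arbitrary entitlements. EC 2021.
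17. M. Babaioff, U. Feige. Share-based fairness for arbitrary entitlements. STOC 2025.
18. J. Bulow, P. Klemperer. Auctions versus negotiations. American Economic Review 86(1), 1996.
19. M. Yokoo, Y. Sakurai, S. Matsubara. The effect of false-name bids in combinatorial auctions: new fraud in internet auctions. Games and Economic Behavior 46(1), 2004.
20. A. Gorokh, S. Banerjee, K. Iyer. The remarkable robustness of the repeated Fisher market. EC 2021.
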